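# AN ATTAINED INFORMATION BOUND FOR HELLINGER-REGULAR ESTIMATORS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* asymptotic efficiency, convolution theorem, Hellinger metric, information bound, minimax theorem, regular estimators, uniformity, U-statistics

## ABSTRACT

Sheehy and Wellner (1988) call an estimator Hellinger-regular if its normalized error has the same limit law along every sequence $P_n$ converging to $P_0$ in the Hellinger metric. We find the efficiency bound belonging to this notion. The observations are iid, the model is dominated, the parameter is locally bounded, and estimators may be randomized. No differentiability, tangent space or local asymptotic normality is assumed.

For a real parameter we define a number $\sigma(P_0)$ through total variation distances between mixtures. Every Hellinger-regular limit law is at least as spread out as $N(0,\sigma^2(P_0))$. Conversely, when $\sigma(P_0)$ is finite this normal law can be reached, to any accuracy, uniformly over a neighborhood of $P_0$. If the model is separable and locally compact, a Hellinger-regular estimator on the whole model exists if and only if $\sigma$ is locally bounded. The variance functions of the asymptotically normal ones are then exactly the continuous functions $v\ge\sigma^2$. A matrix version holds for vector parameters.

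For continuous parameters, we reduce $\sigma$ to a two-point formula when the model is convex and the parameter affine. In fully nonparametric models $\sigma$ is either infinite or half the local Hellinger Lipschitz constant. Examples show that $\sigma$ can be finite and exceed the classical bound, and that our inequality cannot be improved to a convolution theorem.

## Outline

0. Introduction
1. The bound and its attainment
2. Computing the bound
3. Examples
4. Proofs for section 1
5. Proofs for section 2

References

## 0. Introduction.

The convolution theorem of Hájek (1970) and its semiparametric successors concern estimators which are stable under perturbations of size $n^{-1/2}$ in fixed directions; see Bickel, Klaassen, Ritov and Wellner (1993). In infinite-dimensional models the resulting bound need not describe any actual estimator. Ritov and Bickel (1990) found models in which it is finite although no estimator converges at any algebraic rate. Robins and Ritov (1997) argued that estimators should be judged by their uniform behavior, and examined particular models from that point of view.

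Sheehy and Wellner (1988) introduced a stronger requirement, Hellinger-regularity, in which $P_n$ may approach $P_0$ at any speed and along any route. They verified it for the empirical measure and its smooth functions, and suggested in remark 4 of their section 1 that it deserves study for its own sake. This leads to two questions.

I. (Existence). Given a model $\mathcal P$ and a parameter $\nu$, when is there a Hellinger-regular estimator of any kind?

II. (Efficiency). When there is one, is there a best limit law, and is it attained?

Section 1 answers both questions for separable, locally compact models. These include the usual compact smoothness classes. For arbitrary dominated models it answers a local form of the questions, and also the form in which convergence is uniform over the entire model. The answers depend on a single quantity $\sigma(P_0)$.

The best limit law is always normal. In the classical theory normality comes from an expansion of the likelihood ratio. Here there is no such expansion, and normality is a consequence of uniformity and independent sampling alone.

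Section 2 evaluates $\sigma$ in two large classes of models, and section 3 contains examples. The proofs are in sections 4 and 5.

Several lines of earlier work are close to ours. Wolfowitz (1965) proved optimality of the normal limit among uniformly convergent estimators in smooth parametric families. Pfanzagl (2000) studied obstructions to locally uniform convergence. Klaassen (1987) characterized attainability of a given influence function by the estimability of that function. Takatsu and Kuchibhotla (2024) give local minimax lower bounds without differentiability.

Among duality results, Barankin (1949) and Le Cam (1993) obtained attained variance bounds for estimators with prescribed expectations in a fixed experiment. For affine parameters on convex models, Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2021) determine minimax risks within constant factors. We know of no earlier result which identifies the best limit law, and attains it, without structural assumptions on the model and the parameter.

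## 1. The bound and its attainment

### Regular estimators and attainable laws

Let $\mathcal P$ be a collection of probability measures on $(A,\mathcal A)$, dominated by a $\sigma$-finite measure. Let $X_1,\dots,X_n$ be iid $P\in\mathcal P$. Write
$$H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \|P-Q\|=\sup_B|P(B)-Q(B)|.$$
Let $d$ be a pseudo-metric on $\mathcal P$. The main cases are $d=H$ and $d\equiv0$. Fix $P_0\in\mathcal P$ and put $U_\delta=\{P\in\mathcal P:d(P,P_0)<\delta\}$. Throughout, the parameter $\nu:\mathcal P\to R^p$ is assumed bounded on some $d$-ball about each point.

An estimator $T_n$ is a measurable function of the sample and of an independent uniform variable. Let $\mathcal L_n(P)$ be the law of $\sqrt n(T_n-\nu(P))$ under $P$, and let $\beta$ be the bounded Lipschitz metric.

**Definition 1.1.** $\{T_n\}$ is *regular at $P_0$ with limit $L$* if $\mathcal L_n(P_n)\Rightarrow L$ whenever $d(P_n,P_0)\to0$. When $d=H$ it is called *Hellinger-regular* at $P_0$. It is Hellinger-regular *on $\mathcal P$* if this holds at each $P_0$, with a limit which may depend on $P_0$.

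A law $L$ is *attainable at $P_0$* if for every $\varepsilon>0$ there are $\delta>0$, $n_0$ and estimators $T_n$ such that
$$\beta(\mathcal L_n(P),L)\le\varepsilon\qquad\text{for all }n\ge n_0,\ P\in U_\delta .$$

A subsequence argument shows that the limit of a regular estimator is attainable. Weak limits of attainable laws are attainable. When $d\equiv0$, a diagonal argument shows that $L$ is attainable if and only if one estimator sequence satisfies $\sup_{P\in\mathcal P}\beta(\mathcal L_n(P),L)\to0$.

### The bound

Let $\nu$ be real. Write $\Phi$ for the standard normal df, $\kappa=\Phi'(0)=(2\pi)^{-1/2}$, and $[x]_a=(-a)\vee(x\wedge a)$. For $t\in R$ set
$$x(P)=x_{n,t}(P)=\sqrt n\,(\nu(P)-t).$$
For a finitely supported prior $\Pi$ on $\mathcal P$, let $\Pi^{(n)}=\int P^n\,d\Pi(P)$.

**Definition 1.2.** A pair $(\Pi,\Pi')$ of finitely supported priors on $U_\delta$ is *admissible* for $(n,t,a)$ if $x\ge-a$ on the support of $\Pi$ and $x\le a$ on the support of $\Pi'$. For $a,c>0$ let
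$$\omega_c(a)=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup\Big\{\int[x]_a\,d\Pi-\int[x]_a\,d\Pi'-\frac c\kappa\,\|\Pi^{(n)}-\Pi'^{(n)}\|\Big\},$$
where the supremum is over all $t$ and all admissible pairs. Define
$$\sigma(P_0)=\sigma_\nu(P_0)=\inf\{c>0:\ \omega_c(a)=o(a)\text{ as }a\downarrow0\},\tag{1}$$
with $\inf\emptyset=\infty$.

Note that $0\le\omega_c(a)\le2a$ and that $\omega_c$ decreases in $c$. To interpret (1), recall that $\|N(0,c^2)-N(h,c^2)\|\sim\kappa h/c$ as $h\downarrow0$. Thus $\sigma\le c$ says that a small difference in $\nu$ is at least as visible, even between mixtures, as it is in a normal observation with standard deviation $c/\sqrt n$.

**Theorem 1.1.** *Let $\nu$ take values in $R^p$ and let $V$ be a nonnegative definite matrix. Then $N(0,V)$ is attainable at $P_0$ if and only if*
$$e^TVe\ \ge\ \sigma^2_{e^T\nu}(P_0)\qquad\text{for every unit vector }e.\tag{2}$$
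*In particular, for real $\nu$, $N(0,v)$ is attainable if and only if $v\ge\sigma^2(P_0)$.*

The next theorem shows that nothing is gained by considering other laws.

**Theorem 1.2.** *Let $\nu$ be real, and let $L$ be attainable at $P_0$. Then $\sigma=\sigma(P_0)$ is finite, so that $N(0,\sigma^2)$ is attainable. If $\sigma>0$, then for every Borel set $B$ and $h\in R$,*
$$L(B+h)\ \le\ \Phi\big(\Phi^{-1}(L(B))+|h|/\sigma\big).\tag{3}$$

In words, a shift of $L$ is never easier to detect than the same shift of $N(0,\sigma^2)$.

**Corollary 1.1.** *Suppose (3) holds and let $Z$ be standard normal. Then $L$ is the law of $G(\sigma Z)$ for a function $G$ with $G(y)-G(z)\ge y-z$ whenever $y\ge z$. Consequently*
$$\int\ell(|y|)\,L(dy)\ \ge\ E\,\ell(\sigma|Z|)$$
*for every nondecreasing $\ell\ge0$. The variance of $L$ is at least $\sigma^2$, with equality only if $L$ is normal.*

The choice $d\equiv0$ gives the following.

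**Corollary 1.2.** *Let $\nu$ be real and bounded, and compute $\sigma$ with $d\equiv0$. There exist estimators for which $\mathcal L_n(P)$ converges to a fixed law uniformly in $P\in\mathcal P$ if and only if $\sigma<\infty$. In that case $N(0,\sigma^2)$ is such a uniform limit, and if $\sigma>0$ every such limit satisfies (3).*

### Hellinger-regularity on the whole model

The estimators in the definition of attainability may depend on $P_0$ and $\varepsilon$. We now remove this dependence. Take $d=H$, and let
$$\bar\sigma(P)=\lim_{\delta\downarrow0}\ \sup\{\sigma(Q):Q\in\mathcal P,\ H(Q,P)<\delta\}$$
be the upper semicontinuous envelope of $\sigma$.

**Theorem 1.3.** *Suppose that $(\mathcal P,H)$ is separable and locally compact.*

*(i) Let $\nu$ take values in $R^p$, and let $V(P)$ be a continuous nonnegative definite matrix function. There is an estimator which is Hellinger-regular on $\mathcal P$ with limits $N(0,V(P))$ if and only if $V(P)$ satisfies (2) at every $P$.*

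*(ii) A real parameter has a Hellinger-regular estimator on $\mathcal P$ if and only if $\sigma$ is locally bounded. The limit of any such estimator at $P$ satisfies (3) with $\bar\sigma(P)$ in place of $\sigma$, whenever $\bar\sigma(P)>0$.*

*(iii) If $\nu$ is real and $\sigma$ is locally bounded, there are estimators $T_n$ and continuous functions $v_n\downarrow\bar\sigma^2$ such that*
$$\sup_{P\in\mathcal K}\beta\big(\mathcal L_n(P),N(0,v_n(P))\big)\to0\qquad\text{for every compact }\mathcal K\subset\mathcal P.$$
*They satisfy $\mathcal L_n(P_n)\Rightarrow N(0,\bar\sigma^2(P))$ for every $P$ and every sequence with $H(P_n,P)=O(n^{-1/2})$. They are Hellinger-regular at each continuity point of $\bar\sigma$, and hence on a dense $G_\delta$.*

Thus one estimator reaches the bound at all points simultaneously. If $\bar\sigma$ is continuous, it is a best Hellinger-regular estimator on $\mathcal P$.

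### Remarks and discussion

1. The proof of attainment has three steps. Duality turns (1) into tests whose power is nearly linear in $\nu$ over a short interval. Averaging such a test over subsamples gives an approximately linear estimator. Finally, these estimators are averaged over many widely separated subsample sizes. The last step produces the sharp constant. At any one sample size, rare observations may contribute a Poisson component to the variance, but such components at different sizes are nearly orthogonal.

2. Several ingredients are borrowed. The duality between tests and mixtures is due to Le Cam and Kraft; see Kraft (1955). The binary search in lemma 4.3 follows Donoho and Liu (1991). Averaging over subsamples is Hoeffding's (1948) construction, studied for estimators by Bühlmann and Yu (2002). The first half of lemma 4.4 is the argument behind the "$2/\pi$ theorem" of Khot, Kindler, Mossel and O'Donnell (2007).

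3. The conclusion of corollary 1.1 is the spread ordering, which Klaassen (1989) used to obtain asymptotic lower bounds. Inequality (3) is the comparison called Gaussian differential privacy by Dong, Roth and Su (2022). It is weaker than the statement that $N(0,\sigma^2)$ is a convolution factor of $L$. Example 1 shows that (3) is all that is true in general.

4. Our estimators come from a minimax theorem, and we make no claim about computing them. We also do not claim that $\sigma$ bounds the risk of estimators which are not regular. For $d=H$ without local compactness, theorems 1.1 and 1.2 hold, but we do not assert that their estimators can be combined into one.

## 2. Computing the bound

In this section $d=H$, and $\nu$ is real and $H$-continuous. Upper limits over $P,Q\to P_0$ are taken with $P\ne Q$, and are $0$ if $P_0$ is isolated. Let
$$\Lambda(P_0)=\limsup_{P,Q\to P_0}\frac{|\nu(P)-\nu(Q)|}{2H(P,Q)}.$$

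**Proposition 2.1.** $\sigma(P_0)\ge\Lambda(P_0)$.

Along a path $P_s$ with score $g$ at $P_0$ we have $2H(P_s,P_0)\sim|s|\,\|g\|_{L_2(P_0)}$. So $\Lambda^2$, and therefore $\sigma^2$, is at least the classical information bound, which is the supremum of the Cramér–Rao bounds of such paths.

In a fully nonparametric model the inequality of proposition 2.1 can be strict in only one way.

**Theorem 2.1.** *Suppose there is $\gamma>0$ such that $(1+g)P\in\mathcal P$ whenever $P\in U_\gamma$, $Pg=0$ and $|g|\le\gamma$. Then either $\sigma(P_0)=\Lambda(P_0)$ or $\sigma(P_0)=\infty$.*

For example, let $\mathcal P$ consist of all densities. Suppose that for some $\dot\nu\in L_2(P_0)$ with $P_0\dot\nu=0$,
$$\nu(P)-\nu(Q)=2\int\dot\nu\,\sqrt{p_0}\,(\sqrt p-\sqrt q)+o(H(P,Q))\qquad\text{as }P,Q\to P_0 .$$
Then $\Lambda^2=P_0\dot\nu^2$. If any law is attainable at $P_0$, then so is the classically efficient law $N(0,P_0\dot\nu^2)$.

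Next consider affine parameters on convex models, such as linear functionals of a mixing distribution. For $P,Q\in\mathcal P$ let $M=(P+Q)/2$, $g=d(P-Q)/dM$, and
$$I_\varepsilon(P,Q)=\int\min(g^2,\varepsilon|g|)\,dM .$$
For $\varepsilon\ge2$ this is the Fisher information at the midpoint of the segment from $Q$ to $P$. Smaller $\varepsilon$ discounts the information carried by large values of $g$.

**Theorem 2.2.** *If $\mathcal P$ is convex and $\nu$ is affine, then*
$$\sigma(P_0)=\lim_{\varepsilon\downarrow0}\ \limsup_{P,Q\to P_0}\frac{|\nu(P)-\nu(Q)|}{\sqrt{I_\varepsilon(P,Q)}}.\tag{4}$$

For compact convex models, theorems 1.3 and 2.2 therefore answer questions I and II by a formula involving two measures and a single observation.

## 3. Examples

**Example 1.** (There is no convolution theorem). Let $\mathcal P$ consist of $P_0=N_2(0,I)$ and the laws $N_2((1/k,\,i2^{-k}),I)$ for $k\ge1$, $i\in\{0,1\}$. Let $\nu$ be the second coordinate of the mean. This model is compact. The sample mean gives $\sigma(P_0)\le1$. Proposition 2.1, applied to pairs with the same $k$, gives $\sigma(P_0)=1$.

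*Every $L$ satisfying (3) with $\sigma=1$ is a limit of $\mathcal L_n(P)$, uniformly on $\mathcal P$, for some estimator.* To see this, use the first coordinates of the data to decide whether $k\le\log_2n$ and, if so, to find $k$. Here $P_0$ counts as $k=\infty$. The error probability tends to zero uniformly.

If $k>\log_2n$, then $\sqrt n\,\nu\le n^{-1/2}$, and we report $n^{-1/2}$ times a draw from $L$. Otherwise put $h=\sqrt n\,2^{-k}$. The right side of (3) is concave in $L(B)$, so (3) extends to randomized tests. At every level, therefore, the best power for $N(0,1)$ against $N(h,1)$ is at least that for $L$ against $L(\cdot-h)$. By Blackwell's (1953) theorem on dichotomies, a Markov kernel carries the first pair to the second. Apply it to $\sqrt n$ times the mean of the second coordinates, and divide by $\sqrt n$. The normalized error then has law $L$.

The Laplace density $\frac14e^{-|y|/2}$ satisfies (3) with $\sigma=1$. Indeed, by monotone likelihood ratio only half-lines need checking. Its df $F$ satisfies
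$$F'=\tfrac12\min(F,1-F)\le2\kappa\min(F,1-F)\le\Phi'(\Phi^{-1}(F)),$$
by concavity of $\Phi'\circ\Phi^{-1}$, so $\Phi^{-1}\circ F$ is 1-Lipschitz. Its characteristic function is $(1+4u^2)^{-1}$, so it has no nondegenerate normal factor.

**Example 2.** (A finite bound above the classical one). Let $0<\alpha<1/4$. Let $p$ range over densities on $[0,1]$ with $1/2\le p\le2$ and $|p(y)-p(z)|\le|y-z|^\alpha$, and let $\nu=\int p^2$. We observe $(Y,W)$, where $Y$ has density $p$ and $W$ is an independent $N(\nu,1)$ variable. Let $P_0$ correspond to $p\equiv1$. Since
$$\Big|\int p^2-\int q^2\Big|\le\|p-q\|_2\,\|p+q-2\|_2,$$
we have $\Lambda(P_0)=0$, and the classical bound is zero. However, $\sigma(P_0)=1$.

The mean of the $W_i$ gives $\sigma\le1$. For the converse we use perturbations of the kind in Bickel and Ritov (1988). Fix a Lipschitz function $h$ on $R$, supported in $[0,1]$, with $\int h=0$ and $\int h^2=1$. Let $\Pi$ be the law of
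$$p_\xi(y)=1+\tau\sum_{i=0}^{k-1}\xi_i\,h(ky-i),\qquad \tau^2=2a/\sqrt n,\quad k=\lceil n^\gamma\rceil,\quad 1<\gamma<1/(4\alpha),$$
with independent random signs $\xi_i$. These densities belong to the model for large $n$, and all have $\nu=1+2a/\sqrt n$. The $\chi^2$-divergence of the mixture law of $(Y_1,\dots,Y_n)$ from the uniform law is
$$E\Big(1+\frac{\tau^2}k\sum_i\xi_i\xi_i'\Big)^n-1\le e^{2a^2n/k}-1\to0,$$
where $\xi'$ is an independent copy of $\xi$. Take $\Pi'=\delta_{P_0}$ and $t=1+a/\sqrt n$. Then $\|\Pi^{(n)}-\Pi'^{(n)}\|\le2a\kappa+o(1)$, so $\omega_c(a)\ge2a(1-c)$ and $\sigma\ge1$. If $W$ is not observed, the same calculation gives $\sigma(P_0)=\infty$.

**Example 3.** (Uniform square integrability). Sheehy and Wellner prove Hellinger-regularity of the empirical measure assuming a uniformly square integrable envelope. Bounded second moments are not enough, whatever estimator is used.

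On $\{0,1,2,\dots\}$ let $f(0)=0$ and $f(k)=2^k$ for $k\ge1$. Put $\mathcal P=\{P:Pf^2\le1\}$ and $\nu(P)=Pf$. The model is compact and convex. By Cauchy–Schwarz, $|\nu(P)-\nu(Q)|\le2H(P,Q)$, so $\Lambda\le1$ everywhere. Take $Q=P_0=\delta_0$ and $P=(1-4^{-k})\delta_0+4^{-k}\delta_k$. Then $\nu(P)-\nu(Q)=2^{-k}$ and $I_\varepsilon(P,Q)\le2\varepsilon4^{-k}$. By (4), $\sigma(P_0)=\infty$, and no estimator is Hellinger-regular at $P_0$.

## 4. Proofs for section 1

We use the following two published results.

**Minimax theorem** (Fan, 1953). Let $C$ be a compact convex subset of a topological vector space and $D$ a convex set. Let $F:C\times D\to R$ be concave and upper semicontinuous in the first argument and convex in the second. Then $\max_C\inf_DF=\inf_D\max_CF$.

**Mean central limit theorem** (Goldstein, 2010). Let $\xi_i$ be iid with mean zero and variance $s^2>0$. The $L_1$-Wasserstein distance between the law of $m^{-1/2}\sum_{i\le m}\xi_i$ and $N(0,s^2)$ is at most $E|\xi_1|^3/(s^2\sqrt m)$.

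A *test* is a measurable function with values in $[0,1]$. Put $J(u)=\Phi'(\Phi^{-1}(u))$, with $J(0)=J(1)=0$. Then $J$ is continuous, $J(u)=J(1-u)$, and $J\le\kappa$. Until proposition 4.2, $\nu$ is real and $\sigma=\sigma(P_0)$.

Call $f:R\to[0,1]$ *smooth* if it has two bounded continuous derivatives. Given a law $L$, put
$$g(x)=\int f(y+x)\,L(dy).$$
If $\beta(\mathcal L_n(P),L)\le\varepsilon$, then for all $t$
$$\big|E_Pf(\sqrt n(T_n-t))-g(x_{n,t}(P))\big|\le C\varepsilon,\tag{5}$$
where $C$ depends only on $f$. Integrating out the auxiliary uniform variable makes $f(\sqrt n(T_n-t))$ a test on $A^n$.

**Lemma 4.1.** *Let $L$ be attainable, let $f$ be smooth and nondecreasing, and suppose $g'(0)>0$. Then $\sigma\le\kappa/g'(0)$. In particular,*
$$\sigma\le\kappa\Big/\int\Phi'\,dL<\infty,\qquad\text{and}\qquad\sigma^2\le v\ \text{ if }L=N(0,v).\tag{6}$$
*The same holds if, for each $\varepsilon$, there are $\delta$ and $n_0$ such that estimators as in definition 1.1 exist separately for each $n\ge n_0$ and each finite subset of $U_\delta$.*

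**Proof.** For $x\ge-a$,
$$g(x)\ge g([x]_a)\ge g(0)+g'(0)[x]_a-Ca^2.$$
Similarly $g(x)\le g(0)+g'(0)[x]_a+Ca^2$ for $x\le a$. By (5), for small $\delta$ and large $n$ every admissible pair satisfies
$$\|\Pi^{(n)}-\Pi'^{(n)}\|\ge g'(0)\Big(\int[x]_a\,d\Pi-\int[x]_a\,d\Pi'\Big)-2Ca^2-2C\varepsilon .$$
Only the finitely many support points of the priors are involved. Since $\varepsilon$ is arbitrary, $\omega_c(a)=O(a^2)$ for $c=\kappa/g'(0)$.

For the first part of (6) take $f=\Phi$. For the second take $f(y)=\Phi(y/\eta)$, which gives $g'(0)=\kappa/\sqrt{v+\eta^2}$, and let $\eta\downarrow0$. $\square$

**Lemma 4.2.** *Suppose $\omega_c(a)<w$, and put $b=\kappa/c$. There are $\delta$ and $m_0$ such that for every $m\ge m_0$ and every $t$ there exist a test $\varphi$ on $A^m$ and a number $u$ with the following property. For $P\in U_\delta$ and $x=x_{m,t}(P)$,*
$$E_P\varphi\ge u+b[x]_a\quad\text{if }x\ge-a,\qquad E_P\varphi\le u+b[x]_a+bw\quad\text{if }x\le a.\tag{7}$$

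**Proof.** Choose $\delta$ and $m_0$ so that the supremum in definition 1.2 is at most $w$ for $m\ge m_0$. If no $P\in U_\delta$ has $x\ge-a$, take $\varphi=0$ and $u=ba$. If none has $x\le a$, take $\varphi=0$ and $u=-ba$.

Otherwise the admissible pairs form a nonempty convex set. By domination, the tests form a weak* compact convex subset of $L_\infty$. Put
$$F(\varphi;\Pi,\Pi')=\int(E_P\varphi-b[x]_a)\,d(\Pi-\Pi').$$
For each admissible pair, $\max_\varphi F\ge-bw$. By the minimax theorem, one $\varphi$ satisfies $F\ge-bw$ for all pairs, and in particular for point masses. Take
$$u=\inf\{E_P\varphi-b[x]_a:\ P\in U_\delta,\ x\ge-a\}.\qquad\square$$

**Lemma 4.3.** *If $\sigma<\infty$, there is $\delta_0>0$ with the following property. For each $\varepsilon>0$ there are $K<\infty$ and estimators $\tilde\nu_n$, each taking finitely many values, such that*
$$\limsup_{n\to\infty}\ \sup_{P\in U_{\delta_0}}\Pr{}_P\{\sqrt n\,|\tilde\nu_n-\nu(P)|>K\}\le\varepsilon .$$

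**Proof.** Choose $c>\sigma$ and $a$ with $\omega_c(a)<a$, and apply lemma 4.2 with $w=a$. Shrink the resulting ball to a ball $U_{\delta_0}$ on which $|\nu|\le D_0$ for some $D_0>0$. The tests (7) have mean at most $u$ when $x\le-a$, and at least $u+ba$ when $x\ge a$.

Let $0<D\le D_0$ and $s\in R$. Take $t=s+D/2$ and $m=m_0\vee\lceil4a^2/D^2\rceil$. Average the test over $\lfloor n/m\rfloor$ disjoint blocks and compare the result with $u+ba/2$. By Hoeffding's inequality, this decides between $\nu\le s$ and $\nu\ge s+D$ with both error probabilities at most $C_1\exp(-c_1nD^2)$. The constants do not depend on $s$, $D$ or $n$.

Put $D_j=2^{-j}D_0$ and $t_0=0$. Given $t_{j-1}$, run these procedures with $D=D_j$ at the five points $s=t_{j-1}+iD_j$, $|i|\le2$. Let $t_j$ be the least of these points at which "$\nu\le s$" is accepted. If there is none, let $t_j=t_{j-1}$.

Suppose that $|\nu-t_{j-1}|\le D_{j-1}$, and that no error occurs at any of the at most nine points $s\in D_j\mathbb Z$ with $|s-\nu|\le4D_j$. Then the largest of the five candidates is accepted. Acceptance at $t_j$ gives $\nu<t_j+D_j$. Either $t_j$ is the smallest candidate, so that $\nu\ge t_j$, or $t_j-D_j$ was rejected, so that $\nu>t_j-D_j$. In both cases $|\nu-t_j|\le D_j$.

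Stop at the last $j$ with $D_j\ge K/(2\sqrt n)$, and let $\tilde\nu_n=t_j$. The probability of failure is at most
$$9C_1\sum_{i\ge0}\exp(-c_1K^24^{i-1}),$$
which tends to zero as $K\to\infty$. $\square$

The next lemma supplies the sharp constant. Here and below, $\|\cdot\|_2$ is the $L_2(P)$ norm.

**Lemma 4.4.** *For $i=1,\dots,r$ let $\varphi_i$ be a symmetric test on $A^{m_i}$. Suppose that $m_i\le r^{-4}m_{i+1}$ for $i<r$, and that $J(E_P\varphi_i)\le J_0$ for all $i$. Put*
$$\psi_i(y)=\sqrt{m_i}\,\big(E_P[\varphi_i\mid X_1=y]-E_P\varphi_i\big).$$
*Then*
$$\Big\|\frac1r\sum_{i=1}^r\psi_i\Big\|_2\le J_0+\frac3{\sqrt r}.$$

**Proof.** We have $P\psi_i=0$ and $|\psi_i|\le\sqrt{m_i}$. Also $P\psi_i^2\le\operatorname{Var}\varphi_i\le1/4$, since $P\psi_i^2$ is the variance of the Hájek projection of $\varphi_i$. Write $\psi_i=\psi_i'+\psi_i''$, where
$$\psi_i'=\psi_i\,1\{|\psi_i|\le\sqrt{m_i}/r\}.$$

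Fix $i$. Let $h=\psi_i'-P\psi_i'$ and $W=m_i^{-1/2}\sum_{j\le m_i}h(X_j)$. By symmetry of $\varphi_i$,
$$E\varphi_iW=P\psi_ih=\|\psi_i'\|_2^2 .$$
Since $|h|\le2\sqrt{m_i}/r$, the mean central limit theorem gives a standard normal $Z$, on an enlarged probability space, with $E\big|W-\|h\|_2Z\big|\le2/r$.

Among $[0,1]$-valued variables $\varphi$ with a given mean, $E\varphi Z$ is largest when $\varphi$ is the indicator of an event $\{Z>z\}$. Hence $E\varphi_iZ\le J(E\varphi_i)\le J_0$. Using $\|h\|_2\le\|\psi_i'\|_2$, we get $\|\psi_i'\|_2^2\le J_0\|\psi_i'\|_2+2/r$. Therefore
$$\|\psi_i'\|_2\le J_0+\sqrt{2/r}.\tag{a}$$

For $i<j$,
$$|P\psi_i''\psi_j''|\le\sqrt{m_i}\,P|\psi_j''|\le\sqrt{m_i}\,\frac r{\sqrt{m_j}}\,P\psi_j^2\le\frac1{4r}.$$
Consequently
$$\Big\|\frac1r\sum_i\psi_i''\Big\|_2^2\le\frac1{r^2}\Big(\frac r4+\frac{r^2}{4r}\Big)=\frac1{2r}.\tag{b}$$
Combining (a) and (b) proves the lemma. $\square$

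**Definition 4.1.** We say that $\nu$ *has linear tests with ratio $s$* if there is $b>0$ with the following property. For each $\rho>0$ and all sufficiently small $a>0$, there are $\delta$ and $m_0$ such that for every $m\ge m_0$ and every $t$, some test $\varphi$ on $A^m$ and some number $u$ satisfy
$$|E_P\varphi-u-b\,x_{m,t}(P)|\le\rho a,\qquad J(E_P\varphi)\le bs+\rho\tag{8}$$
for all $P\in U_\delta$ with $|x_{m,t}(P)|\le a$.

We say that $\nu$ is *linearizable with bound $s$* if for all $\varepsilon>0$ and $K<\infty$ there are $\delta$, $n_0$ and statistics $S_{n,t}$ with the following property. Whenever $n\ge n_0$, $P\in U_\delta$ and $|x_{n,t}(P)|\le K$, there is a function $\psi=\psi_{n,t,P}$ such that
$$P\psi=0,\quad|\psi|\le\varepsilon\sqrt n,\quad\|\psi\|_2\le s+\varepsilon,\quad E_P\Big|\sqrt n(S_{n,t}-\nu(P))-\frac1{\sqrt n}\sum_{j=1}^n\psi(X_j)\Big|\le\varepsilon.\tag{9}$$

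Lemma 4.2 with $w=\rho a/b$, together with $J\le\kappa=bc$, shows that
$$\nu\text{ has linear tests with ratio }c\text{ for every }c>\sigma.\tag{10}$$

**Proposition 4.1.** *If $\nu$ has linear tests with ratio $s$, then it is linearizable with bound $s$.*

**Proof.** Given $\varepsilon$ and $K>0$, choose $\rho$ and $r$ so that $2\rho K/b\le\varepsilon/2$ and $(\rho+3/\sqrt r)/b\le\varepsilon$. Choose $\lambda\in(0,1)$ so small that $\sqrt\lambda/b\le\varepsilon$ and (8) is available for all $a\le K\sqrt\lambda$. For $i=1,\dots,r$ put
$$\lambda_i=\lambda(2r^4)^{i-r},\qquad m_i=\lfloor\lambda_in\rfloor,\qquad a_i=K\sqrt{\lambda_i}.$$
For a common $\delta$ and all large $n$, take $\varphi_i,u_i$ as in (8) for $(m_i,t,a_i)$. Symmetrizing $\varphi_i$ does not change its mean, so we may assume it symmetric. Let $\mathbb U_i$ be the average of $\varphi_i$ over all subsets of the sample of size $m_i$. Set
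$$S_{n,t}=t+\frac1{rb}\sum_{i=1}^r\frac{\mathbb U_i-u_i}{\sqrt{m_i}}.$$

Suppose $P\in U_\delta$ and $|x_{n,t}(P)|\le K$. Then $|x_{m_i,t}(P)|\le a_i$ for each $i$. By (8), for large $n$,
$$\sqrt n\,|E_PS_{n,t}-\nu(P)|\le\max_i\frac{\rho a_i}b\sqrt{\frac n{m_i}}\le\frac{2\rho K}b\le\frac\varepsilon2.\tag{a}$$

In the Hoeffding decomposition, the variance of the degree $k$ part of $\mathbb U_i$ is that of $\varphi_i$ multiplied by $\binom{m_i}k/\binom nk$. This factor is at most $(m_i/n)^k$. Hence, with $\psi_i$ as in lemma 4.4,
$$\sqrt{\frac n{m_i}}\,(\mathbb U_i-E_P\varphi_i)=\frac1{\sqrt n}\sum_{j=1}^n\psi_i(X_j)+R_i,\qquad ER_i^2\le\frac{m_i}{4n}\le\frac\lambda4.\tag{b}$$

Take $\psi=(rb)^{-1}\sum_i\psi_i$. Then $P\psi=0$ and $|\psi|\le\sqrt{\lambda n}/b\le\varepsilon\sqrt n$. For large $n$, lemma 4.4 applies with $J_0=bs+\rho$ and gives $\|\psi\|_2\le s+\varepsilon$. The last part of (9) follows from (a) and (b). $\square$

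The variance of $\psi$ may depend on $n$, $t$ and $P$ in an uncontrolled way. We deal with this by estimating it from replicates.

**Proposition 4.2.** *Let $\nu$ take values in $R^p$ and let $V$ be nonnegative definite. Suppose that for every unit vector $e$ we have $\sigma_{e^T\nu}(P_0)<\infty$, and $e^T\nu$ is linearizable with every bound $s>(e^TVe)^{1/2}$. Then $N(0,V)$ is attainable.*

**Proof.** It suffices to attain $N(0,V_\eta)$, where $V_\eta=V+\eta I$, for each $\eta>0$.

Choose a finite set $\mathcal E$ of unit vectors, containing the coordinate vectors, such that every nonnegative definite $\Gamma$ satisfies
$$e^T\Gamma e\le e^TVe+\eta/2\ \text{ for all }e\in\mathcal E\quad\Longrightarrow\quad\Gamma\le V_\eta.\tag{a}$$
Any sufficiently fine net will do, since the coordinate vectors bound the trace of $\Gamma$. Let $G$ be the matrix with rows $e^T$, $e\in\mathcal E$. Let $\mathcal S$ be the compact set of symmetric matrices $\Sigma$, indexed by $\mathcal E$, with
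$$\Sigma\ge(\eta/4)I,\qquad\Sigma_{ee}\le e^TVe+\eta/2\quad(e\in\mathcal E).$$
Put $\Gamma(\Sigma)=(G^T\Sigma^{-1}G)^{-1}$. By the Gauss–Markov theorem, $e^T\Gamma(\Sigma)e\le\Sigma_{ee}$. So (a) gives $\Gamma(\Sigma)\le V_\eta$ for $\Sigma\in\mathcal S$.

*The estimator.* Split the sample into $k+1$ blocks of size $N=\lfloor n/(k+1)\rfloor$, where $k>|\mathcal E|$. From one block compute preliminary estimators $t_e$ of $e^T\nu$ by lemma 4.3. On each of the other $k$ blocks compute the vector of statistics $S_{N,t_e}$ of (9), one for each $e^T\nu$. Choose the bounds $s$ and the accuracy $\varepsilon$ so that $\|\psi\|_2^2\le e^TVe+\eta/4$. Add an independent $N(0,\eta I/(4N))$ vector to each, and call the results $S_1,\dots,S_k$.

Let $\bar S$ be their mean, and let $\hat\Sigma$ be $N$ times their sample covariance matrix. It is a.s. invertible. Define
$$T_n=\Gamma(\hat\Sigma)G^T\hat\Sigma^{-1}\bar S+(kN)^{-1/2}\big(V_\eta-\Gamma(\hat\Sigma)\big)_+^{1/2}Z,$$
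where $Z$ is an independent standard normal vector and $(\cdot)_+$ is the positive part of a symmetric matrix. This is measurable because the $t_e$ take finitely many values. With $Y_i=\sqrt N(S_i-G\nu(P))$, we can write
$$\sqrt{(k+1)N}\,(T_n-\nu(P))=F_k(Y_1,\dots,Y_k,Z).$$
The function $F_k$ does not depend on $n$ or $P$, and is continuous off a Lebesgue null set. Note that $(k+1)N/n\to1$.

*Choice of constants.* Let $\varepsilon'>0$. Suppose first that the $Y_i$ are exactly iid $N(0,\Sigma)$. Then $\sqrt k\,\bar Y$ is $N(0,\Sigma)$, and $\hat\Sigma\to\Sigma$ in probability as $k\to\infty$, uniformly on $\mathcal S$. So the law of $F_k$ tends to $N(0,V_\eta)$ uniformly on $\mathcal S$. Fix $k$ so that the $\beta$-distance is at most $\varepsilon'$.

Next fix $K$ so that, for large $n$ and $P$ in a fixed ball about $P_0$, the event
$$\max_{e\in\mathcal E}\sqrt N\,|t_e-e^T\nu(P)|\le K$$
has probability at least $1-\varepsilon'$. Condition on values of the $t_e$ in this event. The $Y_i$ are then iid. By (9) and the Lindeberg theorem, their law is within $\beta$-distance $\theta(\varepsilon)$ of some $N(0,\Sigma)$ with $\Sigma\in\mathcal S$. Here $\theta(\varepsilon)\to0$ as $\varepsilon\to0$, uniformly in $N$, $t_e$ and $P$, because the coordinates of the summands in (9) are bounded by $\varepsilon$ and the total variances are bounded.

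By compactness of $\mathcal S$ and the continuous mapping theorem, we can now fix $\varepsilon$ so that the conditional law of $F_k$ is within $\varepsilon'$ of its law under exactly normal $Y_i$. For small $\delta$ and large $n$ it follows that $\beta(\mathcal L_n(P),N(0,V_\eta))\le5\varepsilon'$ on $U_\delta$. $\square$

**Proof of theorem 1.1.** If $N(0,V)$ is attainable, then $N(0,e^TVe)$ is attainable for $e^T\nu$, and (6) gives (2). The converse follows from (10) and propositions 4.1 and 4.2. $\square$

**Proof of theorem 1.2.** By (6), $\sigma<\infty$. Assume $\sigma>0$. Let $f$ be smooth, not necessarily monotone, with $0<\inf f\le\sup f<1$.

Suppose $g'(0)>0$, and consider the tests $f(\sqrt m(T_m-t))$. By (5) and Taylor's formula, their means are within $C(a^2+\varepsilon)$ of $g(0)+g'(0)x$ when $|x|\le a$. We may choose $\varepsilon$ after $a$. Since $J$ is continuous, (8) holds with
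$$u=g(0),\qquad b=g'(0),\qquad s=J(g(0))/g'(0).$$
By propositions 4.1 and 4.2, $N(0,s^2)$ is attainable. By (6), $\sigma\le s$.

Applying this to the translates of $f$ and of $1-f$ gives
$$|g'(x)|\le J(g(x))/\sigma\qquad\text{for all }x.$$
Thus $\Phi^{-1}\circ g$ is Lipschitz with constant $1/\sigma$, and
$$g(-h)\le\Phi\big(\Phi^{-1}(g(0))+|h|/\sigma\big).\tag{11}$$
The indicator $1_B$ is a limit of such functions $f$ in $L_1$ of the finite measure $L+L(\cdot+h)$. The right side of (11) is continuous in $g(0)\in[0,1]$. Hence (3) follows. $\square$

**Proof of corollary 1.1.** Let $F$ be the df of $L$. Applying (3) to half-lines shows that $0<F<1$ and that $\Phi^{-1}\circ F$ is Lipschitz with constant $1/\sigma$. So $G(y)=F^{-1}(\Phi(y/\sigma))$ has the stated property.

The set $G^{-1}([-y,y])$ lies in an interval of length $2y$. Hence $L([-y,y])\le\Pr(\sigma|Z|\le y)$, which gives the inequality for $\ell$. The statement about variances follows from
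$$2\operatorname{Var}L=E\big(G(\sigma Z)-G(\sigma Z')\big)^2,$$
where $Z'$ is an independent copy of $Z$. $\square$

Corollary 1.2 is immediate from theorems 1.1 and 1.2 and the comments after definition 1.1.

**Proof of theorem 1.3.** Choose compact sets $\mathcal K_j\uparrow\mathcal P$, each contained in the interior of the next.

(i) Necessity follows from theorem 1.1. For sufficiency, fix a compact $\mathcal K$ and $\varepsilon>0$. By theorem 1.1 and continuity of $V$, we can cover $\mathcal K$ by finitely many open balls $B(Q_i,\delta_i)$ with the following property. For each $i$, some estimator $T^{(i)}_n$ satisfies
$$\beta(\mathcal L_n(P),N(0,V(P)))\le\varepsilon\qquad\text{on }B(Q_i,2\delta_i)$$
for all large $n$.

To select $i$ we use the minimum distance estimator of Yatracos (1985). Take a finite $\gamma$-net of $\mathcal K$ in total variation. Let $\mathcal C$ be the finite class of sets $\{dQ>dQ'\}$ with $Q,Q'$ in the net. Let $\hat P$ be the member of the net closest to the empirical measure in the supremum norm over $\mathcal C$. Then $\|\hat P-P\|\le3\gamma+o_P(1)$ uniformly on $\mathcal K$. Since $H^2(P,Q)\le2\|P-Q\|$, a small $\gamma$ gives $H(\hat P,P)<\min_i\delta_i$ with probability tending to one, uniformly on $\mathcal K$.

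Compute $\hat P$ from $\lfloor\sqrt n\rfloor$ observations, and choose the first $i$ with $\hat P\in B(Q_i,\delta_i)$. Apply $T^{(i)}$ to the remaining observations. The resulting estimator satisfies
$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal K}\beta(\mathcal L_n(P),N(0,V(P)))\le\varepsilon.$$
Do this for $(\mathcal K_j,1/j)$, and let $j=j(n)$ increase slowly enough. We obtain convergence uniformly on compact sets. As $V$ is continuous, this implies Hellinger-regularity.

(ii) A locally bounded function on a metric space has a continuous majorant, so sufficiency follows from (i).

Conversely, let $T_n$ be Hellinger-regular on $\mathcal P$ with limits $L_P$. If $Q_j\to P$, choose increasing $n_j$ with $\beta(\mathcal L_{n_j}(Q_j),L_{Q_j})<1/j$. Regularity at $P$ then gives $L_{Q_j}\Rightarrow L_P$. By (6), $\sigma(P)$ is therefore bounded by the continuous function $\kappa/\int\Phi'\,dL_P$.

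Now choose $Q_j\to P$ with $\sigma(Q_j)\to\bar\sigma(P)>0$, and pass to the limit in (11). This gives (11), and hence (3), for $L_P$ and $\bar\sigma(P)$.

(iii) The finite upper semicontinuous function $\bar\sigma^2$ is the decreasing limit of continuous functions $w_j$. By the proof of (i), for each $j$ there is an estimator whose laws converge to $N(0,w_j(P))$ uniformly on $\mathcal K_j$. At sample size $n$ use the $j(n)$-th of these, and put $v_n=w_{j(n)}$.

Let $j(n)\uparrow\infty$ so slowly that two quantities tend to zero: the approximation error on $\mathcal K_{j(n)}$, and the oscillation of $w_{j(n)}$ over subsets of $\mathcal K_{j(n)}$ of diameter at most $n^{-1/4}$. This proves the first two assertions.

If $P_n\to P$, then for each fixed $j$ and large $n$,
$$\bar\sigma^2(P_n)\le v_n(P_n)\le w_j(P_n).$$
So $v_n(P_n)\to\bar\sigma^2(P)$ when $P$ is a continuity point of $\bar\sigma$. Since $\mathcal P$ is a Baire space, the continuity points of a finite semicontinuous function form a dense $G_\delta$. $\square$

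## 5. Proofs for section 2

Write $\sigma=\sigma(P_0)$ and $\Lambda=\Lambda(P_0)$.

**Proof of proposition 2.1.** We may assume $\Lambda>0$ and $\sigma<c<\infty$. Take $P_j,Q_j\to P_0$ such that $D_j=\nu(P_j)-\nu(Q_j)>0$ and $D_j/(2H(P_j,Q_j))\to\Lambda$. By continuity of $\nu$, $n_j=\lceil D_j^{-2}\rceil\to\infty$. The Hellinger affinity of $P_j^{n_j}$ and $Q_j^{n_j}$ is
$$\big(1-H^2(P_j,Q_j)/2\big)^{n_j}\to\exp(-1/(8\Lambda^2)).$$

By theorem 1.1, we can choose estimators for which the two laws of $\sqrt{n_j}(T_{n_j}-\nu(Q_j))$ are eventually as close as we wish to $N(1,c^2)$ and $N(0,c^2)$. Affinity does not decrease on passing to a statistic, and it is upper semicontinuous under weak convergence. Hence
$$\exp(-1/(8\Lambda^2))\le\exp(-1/(8c^2)),$$
that is, $\Lambda\le c$. $\square$

**Proof of theorem 2.1.** Assume $\sigma<\infty$. By propositions 2.1 and 4.2 and (6), it suffices to show that $\nu$ is linearizable with bound $\Lambda$. By (10) and proposition 4.1, it is linearizable with bound $\sigma+1$.

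Fix $K$. For each $j$, take statistics satisfying (9) with $s=\sigma+1$, with $\varepsilon=1/j$, and with $K'=K+(\Lambda+1)(\sigma+2)$ in place of $K$. We may suppose that the corresponding constants satisfy $\delta_j\le1/j$ and $n_j\ge j/\delta_j^2$. Let $\tau_j$ be the supremum of $\|\psi_{n,t,P}\|_2$ over $n\ge n_j$, $P\in U_{\delta_j/2}$ and $|x_{n,t}(P)|\le K$. We must show that $\tau=\limsup\tau_j$ is at most $\Lambda$.

Assume $\tau>0$. Along a subsequence of $j$, choose $(n,t,P)$ in this range with $\|\psi\|_2\to\tau$. Put $Q=(1+\psi/\sqrt n)P$. For large $j$ we have $Q\in U_{\delta_j}$. Moreover $2\sqrt n\,H(P,Q)\to\tau$, so
$$\limsup\sqrt n\,|\nu(Q)-\nu(P)|\le\Lambda\tau.\tag{a}$$
In particular $|x_{n,t}(Q)|\le K'$ eventually, and (9) applies at $Q$ as well.

Let $W=n^{-1/2}\sum_i\psi(X_i)$. Under $P^n$ we have $W\Rightarrow N(0,\tau^2)$, and
$$\log\frac{dQ^n}{dP^n}=W-\frac{\tau^2}2+o_P(1),\qquad\sqrt n(S_{n,t}-\nu(P))=W+o_P(1).$$
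By Le Cam's third lemma, $\sqrt n(S_{n,t}-\nu(P))\Rightarrow N(\tau^2,\tau^2)$ under $Q^n$.

On the other hand, (9) at $Q$ shows that $\sqrt n(S_{n,t}-\nu(Q))$ is tight under $Q^n$, and that all its limit laws are centered normal. Therefore $\sqrt n(\nu(Q)-\nu(P))\to\tau^2$. By (a), $\tau\le\Lambda$. $\square$

**Proof of theorem 2.2.** Denote the right side of (4) by $\Lambda^*$. The upper limits in (4) increase as $\varepsilon$ decreases. Since $H^2$ is convex, each $U_\delta$ is convex.

*Proof that $\Lambda^*\le\sigma$.* Let $\sigma<c<\infty$ and $\varepsilon\le1$. Suppose that $s>0$ and that, along a sequence of pairs $P,Q\to P_0$,
$$D=\nu(P)-\nu(Q)\ge s\sqrt{I_\varepsilon(P,Q)}>0.$$
We show that $s\le c$. Fix $a>0$ and let $n=\lfloor a^2/D^2\rfloor$. Then $n\to\infty$, $\sqrt nD\to a$, and $nI_\varepsilon\le a^2/s^2$.

With $M$ and $g$ as in the definition of $I_\varepsilon$, put
$$g_1=g1_{\{|g|\le\varepsilon\}}-M(g1_{\{|g|\le\varepsilon\}}),\qquad P'=(1+g_1/2)M,\qquad Q'=(1-g_1/2)M.$$
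Both $\|P-P'\|$ and $\|Q-Q'\|$ are at most $I_\varepsilon/(2\varepsilon)$. Also $y=Mg_1^2\le I_\varepsilon$, and
$$\int\Big(\frac{dP'^n}{dM^n}-\frac{dQ'^n}{dM^n}\Big)^2dM^n=2(1+y/4)^n-2(1-y/4)^n\le ny\,e^{ny/4}.$$
By Cauchy–Schwarz, every statistic $Y$ with $|Y|\le K$ satisfies
$$E_PY-E_QY\le(E_MY^2)^{1/2}\,\frac as\,e^{a^2/(8s^2)}+\frac{2Ka^2}{\varepsilon s^2}.$$

Take $Y=[\sqrt n(T_n-\nu(M))]_K$, where $T_n$ attains $N(0,c^2)$ to a given accuracy. Pass to the limit along the sequence, and then let the accuracy tend to zero. With $Z$ standard normal, this gives
$$E[cZ+a/2]_K-E[cZ-a/2]_K\le\frac{ca}s\,e^{a^2/(8s^2)}+\frac{2Ka^2}{\varepsilon s^2}.$$
Dividing by $a$ and letting $a\downarrow0$ gives $\Pr(|cZ|\le K)\le c/s$. Letting $K\to\infty$ gives $s\le c$.

*Proof that $\sigma\le\Lambda^*$.* Let $\Lambda^*<c<\infty$ and $0<\eta<1/2$, and put $\varepsilon=4\eta^3/c^2$. Choose $\delta$ so that
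$$|\nu(P)-\nu(Q)|\le c\sqrt{I_\varepsilon(P,Q)}\qquad\text{for all }P,Q\in U_\delta.\tag{a}$$
We claim that for every $n$ and all $P_1,\dots,P_l\in U_\delta$, there is a function $\psi$ with $|\psi|\le B:=\eta\sqrt n$ such that, for all $i$ and $j$,
$$P_i\psi^2\le\frac{c^2}{1-\eta},\qquad\nu(P_i)-\nu(P_j)-(P_i-P_j)\psi\le\frac\eta{\sqrt n}.\tag{b}$$

These are finitely many convex, weakly lower semicontinuous constraints on a weakly compact convex subset of $L_2(\sum P_i)$. By the minimax theorem it suffices to satisfy each convex combination of them separately. Since $\nu$ is affine, it is enough to find, for given $P,Q,R\in U_\delta$, a function $\psi$ with $|\psi|\le B$ and
$$R\psi^2\le\frac{c^2}{1-\eta},\qquad\nu(P)-\nu(Q)\le(P-Q)\psi+\frac\eta{\sqrt n}.\tag{c}$$

Let $M$, $g$ and $I_\varepsilon$ now refer to the pair $(1-\eta)R+\eta P$ and $(1-\eta)R+\eta Q$. Then $M\ge(1-\eta)R$ and $gM=\eta(P-Q)$. If $B^2M(g\ne0)>c^2$, take $\psi=[\lambda g]_B$, with $\lambda>0$ chosen so that $M\psi^2=c^2$. Otherwise take $\psi=B\operatorname{sign}g$ and $\lambda=\infty$. In both cases the first part of (c) holds.

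Write $g=\psi/\lambda+g_2$. Where $g_2\ne0$ we have $\psi=B\operatorname{sign}g_2$, so
$$M(g\psi)=c^2/\lambda+B\,M|g_2|.$$
The function $z\mapsto\min(|z|,\sqrt{\varepsilon|z|})$ is subadditive. Hence $\sqrt{I_\varepsilon}\le c/\lambda+\sqrt{\varepsilon M|g_2|}$. By (a) and the arithmetic-geometric mean inequality,
$$\eta(\nu(P)-\nu(Q))\le\frac{c^2}\lambda+c\sqrt{\varepsilon M|g_2|}\le M(g\psi)+\frac{c^2\varepsilon}{4B}=\eta(P-Q)\psi+\frac{\eta^2}{\sqrt n}.$$
This proves (c), and hence (b).

Given $\psi$ as in (b), let $\hat s^2$ be its empirical variance. With $Z$ an independent standard normal variable, put
$$T_n=\frac1n\sum_{k=1}^n\psi(X_k)+\nu(P_1)-P_1\psi+\frac1{\sqrt n}\Big(\frac{c^2}{1-\eta}-\hat s^2\Big)_+^{1/2}Z.$$
Under each $P_i$ the normalized bias is at most $\eta$, and the summands $\psi(X_k)/\sqrt n$ are bounded by $\eta$. Also $E|\hat s^2-\operatorname{Var}_{P_i}\psi|=O(\eta+n^{-1/2})$, with a constant depending only on $c$.

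By the Lindeberg theorem, $\max_i\beta(\mathcal L_n(P_i),N(0,c^2))$ is arbitrarily small when $\eta$ is small and $n$ is large, uniformly in the choice of the finite set. The last assertion of lemma 4.1 gives $\sigma\le c$. $\square$
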